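# Optimal finite-dimensional Gaussian process predictors from one covariance identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferrari Trecate, Williams and Opper found the best predictors in three classes built on the leading eigenfunctions of a Gaussian process (GP), and bounded their generalization error. We give a simpler proof of these results. A single identity for the covariance of the test residual verifies all three predictors and yields their errors, with no minimization problem to solve. The bound then follows from the Cauchy–Schwarz inequality. The proof also covers rank-deficient designs and shows exactly when Projected Bayes Regression is suboptimal.

## 1 Introduction

Exact GP regression on $n$ observations requires the solution of an $n\times n$ linear system, so predictors using a small number $m$ of basis functions are attractive. Zhu *et al.* (1997) identify the leading eigenfunctions of the covariance as the asymptotically best basis. Truncating the prior to this basis gives Projected Bayes Regression (PBR). Ferrari Trecate, Williams and Opper (1999), hereafter FWO, show that one can do better at finite $n$. Their main result (Theorem 5) gives the optimal predictors in two linear classes. Their Theorem 6 treats a third class and bounds the generalization error.

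FWO express the error of an arbitrary predictor as a quadratic trace functional. They minimize it twice with a matrix lemma quoted from Pilz (1991), and carry out two further minimizations for the third class and the bound. Another available route is to estimate the random Karhunen–Loève coefficients of the process. Yao *et al.* (2005) do this by conditional expectation, and Pillonetto *et al.* (2017) use the coefficient representation to analyse PBR.

We apply the classical orthogonality principle of least squares (e.g. Luenberger, 1969) directly to the test output, treating the test input as one more random variable. The principle takes one line, which is included below. The contributions are:

1. A single short argument proving FWO's three optimality statements and the error formulas, for every $n$, $m$ and design. Their bound is obtained by averaging one of these formulas.

2. As a by-product, a necessary and sufficient condition for the improvement over PBR to be strict.

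## 2 Problem statement

We keep the setting and notation of FWO. The data are

$$t_j=f(x_j)+\epsilon_j,\qquad j=1,\dots,n.$$

Here $f$ is a zero-mean GP with covariance $C$, each input has density $p$, and each noise term is $N(0,\sigma^2)$ with $\sigma^2>0$. A test pair $(x^*,t^*)$ is generated in the same way. The process, all inputs and all noise terms are mutually independent. A prime denotes transposition. Given $\bar x=[x_1,\dots,x_n]$, the vector $\bar t=[t_1,\dots,t_n]'$ has the positive definite covariance matrix

$$H_{jl}=C(x_j,x_l)+\sigma^2\delta_{jl}.$$

As in FWO, the covariance has a Mercer expansion $C(\xi,\eta)=\sum_{i\ge1}\lambda_i\varphi_i(\xi)\varphi_i(\eta)$, with summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and

$$\int C(\xi,\eta)\varphi_i(\xi)p(\xi)\,d\xi=\lambda_i\varphi_i(\eta),\qquad \int\varphi_i(\xi)\varphi_l(\xi)p(\xi)\,d\xi=\delta_{il}.\tag{1}$$

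In particular the test output has variance

$$V\doteq \mathrm E[(t^*)^2]=\int C(x,x)p(x)\,dx+\sigma^2=\sum_{i\ge1}\lambda_i+\sigma^2 .$$

Put $k(x)=[\varphi_1(x),\dots,\varphi_m(x)]'$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$, and let $\Phi$ be the $n\times m$ matrix with rows $k'(x_j)$. The three classes of predictors are

$$
\begin{aligned}
\mathcal H_1&=\{k'(x)L\bar t\;:\;L\in\mathbb R^{m\times n}\},\\
\mathcal H_2&=\{k'(x)F\Phi'\bar t\;:\;F\in\mathbb R^{m\times m}\},\\
\mathcal H_3&=\{k'(x)D\Phi'\bar t\;:\;D\in\mathbb R^{m\times m}\text{ diagonal}\}.
\end{aligned}
$$

The matrices may depend on $\bar x$, so $\mathcal H_3\subset\mathcal H_2\subset\mathcal H_1$.

**Definition 1** *The $\bar x$-error of a predictor $s$ is $E_s(n,\bar x)=\mathrm E[(t^*-s(x^*))^2\mid\bar x]$. Its average over $\bar x$ is the generalization error $E^g_s(n)$. A member of a class is $\bar x$-optimal if it has the least $\bar x$-error in that class for every $\bar x$.*

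An $\bar x$-optimal predictor therefore also has the least generalization error in its class. From now on $\mathrm E$ denotes expectation with $\bar x$ fixed, and $\mathrm E_{\bar x}$ denotes the average over $\bar x$.

## 3 Optimal finite-dimensional models

Write $k=k(x^*)$. Every predictor above, evaluated at $x^*$, is a linear combination of the entries $\varphi_i(x^*)t_j$ of the random matrix $k\bar t'$. These entries are square integrable, being products of independent square-integrable variables. We need only their covariances with the residual.

**Lemma 2** *For every $L\in\mathbb R^{m\times n}$,*

$$R(L)\doteq\mathrm E\big[(t^*-k'L\bar t)\,k\bar t'\big]=\Lambda\Phi'-LH.\tag{2}$$

**Proof.** Conditioning on $x^*$ and using (1),

$$\mathrm E[t^*\varphi_i(x^*)t_j]=\mathrm E[C(x^*,x_j)\varphi_i(x^*)]=\lambda_i\varphi_i(x_j)=(\Lambda\Phi')_{ij}.$$

Since $k'L\bar t$ is a scalar, $(k'L\bar t)\,k\bar t'=(kk')L(\bar t\bar t')$. The factors $kk'$ and $\bar t\bar t'$ are independent, with means $I_m$ and $H$. □

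To state the main theorem, set

$$G=\Phi'H\Phi,\qquad a_i=(\Lambda\Phi'\Phi)_{ii}.$$

If $G$ is singular, read $G^{-1}$ as the Moore–Penrose inverse and $0/0$ as $0$. The cancellations

$$\Phi G^{-1}G=\Phi,\qquad (a_i/G_{ii})\,G_{ii}=a_i\tag{3}$$

remain valid in that case. Indeed, $v'Gv=0$ forces $\Phi v=0$ because $H>0$. Apply this to the columns of $I-G^{-1}G$, and to the $i$th unit vector when $G_{ii}=0$.

**Theorem 3** (FWO, Theorem 5 and the first part of Theorem 6) *The predictors $g^o\in\mathcal H_1$, $h^o\in\mathcal H_2$ and $u^o\in\mathcal H_3$ with matrices*

$$L^o=\Lambda\Phi'H^{-1},\qquad F^o=\Lambda\Phi'\Phi\,G^{-1},\qquad D^o=\mathrm{diag}(a_i/G_{ii})$$

*are $\bar x$-optimal in their respective classes. Their errors are*

$$
\begin{aligned}
E_{g^o}(n,\bar x)&=V-\mathrm{Tr}\big[\Lambda\Phi'H^{-1}\Phi\Lambda\big],\\
E_{h^o}(n,\bar x)&=V-\mathrm{Tr}\big[\Lambda\Phi'\Phi\,G^{-1}\Phi'\Phi\Lambda\big],\\
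E_{u^o}(n,\bar x)&=V-\sum_{i=1}^m a_i^2/G_{ii}.
\end{aligned}\tag{4}
$$

**Proof.** Identify each predictor with its value at $x^*$. Then $\mathcal H_1$ is spanned by the entries of $k\bar t'$, $\mathcal H_2$ by the entries of $k\bar t'\Phi$, and $\mathcal H_3$ by the diagonal entries of $k\bar t'\Phi$. Substituting in (2) and using (3),

$$
\begin{aligned}
R(L^o)&=\Lambda\Phi'-L^oH=0,\\
R(F^o\Phi')\,\Phi&=\Lambda\Phi'\Phi-F^oG=0,\\
\big(R(D^o\Phi')\,\Phi\big)_{ii}&=a_i-D^o_{ii}G_{ii}=0.
\end{aligned}
$$

So each of the three predictors, call it $s^o=k'L\bar t$, satisfies $\mathrm E[(t^*-s^o)s]=0$ for all $s$ in its class. By Pythagoras' theorem, for all such $s$,

$$\mathrm E[(t^*-s)^2]=\mathrm E[(t^*-s^o)^2]+\mathrm E[(s^o-s)^2],\tag{5}$$

which proves optimality. The same orthogonality, with $\mathrm E[t^*k\bar t']=R(0)=\Lambda\Phi'$, gives

$$\mathrm E[(t^*-s^o)^2]=\mathrm E[(t^*-s^o)\,t^*]=V-\sum_{i,j}L_{ij}(\Lambda\Phi')_{ij}=V-\mathrm{Tr}[L\Phi\Lambda].$$

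For $L=L^o$, $F^o\Phi'$ and $D^o\Phi'$, this is (4). □

The bound on the generalization error comes from averaging the last line of (4).

**Theorem 4** (FWO, second part of Theorem 6) *Let $c_i=(n-1)\lambda_i+\int C(x,x)\varphi_i^2(x)p(x)\,dx+\sigma^2$. Then*

$$E^g_{g^o}(n)\le E^g_{h^o}(n)\le E^g_{u^o}(n)\le V-n\sum_{i=1}^m\frac{\lambda_i^2}{c_i}.$$

**Proof.** The first two inequalities hold because the classes are nested. For the third, write

$$a_i=\lambda_i\sum_j\varphi_i^2(x_j),\qquad G_{ii}=\sum_{j,l}\varphi_i(x_j)H_{jl}\varphi_i(x_l).$$

By (1), $\mathrm E_{\bar x}[a_i]=n\lambda_i$, and each of the $n(n-1)$ terms of $G_{ii}$ with $j\ne l$ has mean $\lambda_i$. Each of the other $n$ terms has mean $\int C(x,x)\varphi_i^2(x)p(x)\,dx+\sigma^2$. Hence $\mathrm E_{\bar x}[G_{ii}]=nc_i$. The Cauchy–Schwarz inequality, applied to $a_i=(a_i/\sqrt{G_{ii}})\sqrt{G_{ii}}$, gives

$$\mathrm E_{\bar x}\!\left[\frac{a_i^2}{G_{ii}}\right]\ge\frac{(\mathrm E_{\bar x}[a_i])^2}{\mathrm E_{\bar x}[G_{ii}]}=\frac{n\lambda_i^2}{c_i}.$$

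(If $c_i=\infty$, the right side is zero and the inequality is trivial.) Now sum over $i$ and use (4). □

**Remark:** FWO state the formula for $h^o$ for $n\ge m$, with an ordinary inverse. Whenever that inverse exists, their formula is the one in Theorem 3. The condition $n\ge m$ alone does not guarantee its existence. For example, let $m=2$, let $p$ be uniform on $[0,1]$, and take a rank-two covariance whose eigenfunctions $\varphi_1,\varphi_2$ are continuous bumps supported in the left and right halves of the interval. With probability $2^{-n}$ all inputs fall in the left half. The second column of $\Phi$ then vanishes and $G$ is singular. Theorem 3 includes such designs, as well as the case $n<m$.

## 4 Comparing with PBR

Suppose $\lambda_m>0$. The PBR predictor $b$ is the member of $\mathcal H_2$ with matrix

$$F_b=(\sigma^2\Lambda^{-1}+\Phi'\Phi)^{-1}.$$

Theorem 3 thus recovers FWO's conclusion that $E_{h^o}(n,\bar x)\le E_b(n,\bar x)$. Identity (2) also settles the case of equality.

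**Corollary 5** *We have $E_{h^o}(n,\bar x)=E_b(n,\bar x)$ if and only if the vector $v_l\doteq\sum_{j=1}^n\varphi_l(x_j)k(x_j)$ vanishes for every $l>m$ with $\lambda_l>0$.*

**Proof.** If the errors agree, then (5) gives $b(x^*)=h^o(x^*)$ almost surely, so the residual of $b$ is orthogonal to $\mathcal H_2$. Conversely, this orthogonality makes $b$ optimal, again by Pythagoras' theorem. Equality is therefore equivalent to $R(F_b\Phi')\Phi=0$. The Mercer expansion gives

$$G=\Phi'\Phi\Lambda\Phi'\Phi+\sigma^2\Phi'\Phi+\sum_{l>m}\lambda_lv_lv_l'=F_b^{-1}\Lambda\Phi'\Phi+\sum_{l>m}\lambda_lv_lv_l',$$

and hence

$$R(F_b\Phi')\Phi=\Lambda\Phi'\Phi-F_bG=-F_b\sum_{l>m}\lambda_lv_lv_l'.$$

Since $F_b$ is invertible and each summand is positive semidefinite, this is zero exactly when every summand is zero. □

In words, $h^o$ is strictly better than PBR unless the discarded eigenfunctions of positive eigenvalue are orthogonal to the retained ones on the sample itself.

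## 5 Discussion

FWO's proof is already short, and the elementary moments used here in Lemma 2 and Theorem 4 also occur in it. The simplification is the removal of the steps built on those moments: the error formula for an arbitrary predictor, the quoted matrix lemma and all four minimizations. In their place are three substitutions in (2), Pythagoras' theorem and, for the bound, the Cauchy–Schwarz inequality. The optimal matrices need not be guessed, since they are read off from the three linear equations in the proof of Theorem 3.

The argument also needs less than the Karhunen–Loève route. There one must construct the coefficients $\int f\varphi_i\,p$, find their covariances with the data, and split the error into a coefficient error and a tail. One then invokes linear estimation theory, which itself rests on the orthogonality principle. Applying that principle to $t^*$ makes the preliminary reduction unnecessary.

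Like FWO's calculation, the proof uses only means and covariances. All the statements therefore hold for non-Gaussian processes and noise with the same first two moments and the same independence assumptions.
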